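\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\Di{{\mathrm{Diam}}}
\def\ccM{{\cal M}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf The random walk approach to the majorizing measure theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the majorizing measure lower bound on $\E\sup_{t\in T}X(t)$ for a centered
Gaussian process. For a finite set $T\subset\R^n$ we write down a majorizing measure: it is the weighted
occupation measure of a Gaussian random walk that halves its step size each time and is projected back onto $T$.
To verify this we need a telescoping sum and the inequalities of Markov and Cauchy--Schwarz.
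The lower bound for an arbitrary index set, in the form stated by Bednorz, follows by averaging.
\end{abstract}

\section{Introduction}\label{sect0}

Let $X(t)$, $t\in T$ be a centered Gaussian process and let
$$
d(s,t)=(\E(X(s)-X(t))^2)^{1/2},\;\;s,t\in T.
$$
We identify points at distance zero, so that $d$ is a metric. We write $B(t,\va)$ for the closed ball in $(T,d)$ and put
$$
D=\Di(T),\qquad W=\E\sup_{t\in T}X(t)=\sup_{F\subset T\;\mathrm{finite}}\E\max_{t\in F}X(t).
$$
The size of $W$ is determined by the measures of balls. Let $h(p)=\sqrt{\log_2(1/p)}$ for $0<p\ls 1$ and $h(0)=\infty$.
This function decreases and satisfies $h(pq)\ls h(p)+h(q)$. For Borel probability measures $\mu,\nu$ on $T$ define
$$
\ccM(\mu,\nu)=\int_T\int_0^\infty h(\mu(B(t,\va)))\,d\va\,\nu(dt).
$$
The integrand is lower semicontinuous in $(t,\va)$ and vanishes for $\va\gs D$.
Fernique \cite{Fer} proved that $W\ls K\sup_{t}\ccM(m,\delta_t)$ for every probability measure $m$, with a universal constant $K$.
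The majorizing measure theorem of Talagrand \cite{Tal0} says that for a suitable $m$ this can be reversed, up to a constant.
The main result of Bednorz \cite[Theorem 4]{Bed} is the following form of the lower bound, stated there with an unspecified constant.

\begin{theo}\label{theo1}
For every centered Gaussian process $X(t)$, $t\in T$ and every Borel probability measure $\mu$ on $(T,d)$,
$$
\ccM(\mu,\mu)\ls 100\,\E\sup_{t\in T}X(t).
$$
\end{theo}

The proof in \cite{Bed}, like that of Talagrand in \cite{Tal1}, combines Sudakov minoration and Gaussian concentration
along a greedy sequence of partitions. Van Handel \cite{vH} organized these two tools by interpolation and a contraction principle.
Liu \cite{Liu} introduced a rate-distortion integral and reduced the problem to Fernique's theorem on stationary processes.
\smallskip

\noindent
The simplest proofs we know, and the closest to ours, are due to Zadik \cite{Zad} and to Pathak and Zhivotovskiy \cite{PZ2}.
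They have three stages. First, $W$ is expressed through the error of the least squares estimator, integrated over the noise level.
Second, this error is compared with the Bayes risk of a prior, and then with Liu's integral. This takes a posterior coupling, the data processing
inequality, and either the I-MMSE formula or the chain rule for mutual information. Third, one returns from Liu's integral to measures of balls
by a penalization lemma and a relative entropy estimate from \cite{Liu}. Sion's minimax theorem then yields a majorizing measure.
\smallskip

\noindent
We keep the first stage, in the form of a telescoping sum, and replace the rest by a formula for the measure.
For a finite set $T\subset\R^n$ let $\Pi(x)$ be the point of $T$ nearest to $x$ in the Euclidean norm $|\cdot|$, with ties broken by
a fixed order on $T$. Let $g,g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\R^n$.

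\begin{theo}\label{theo2}
Let $T\subset\R^n$ be finite and $X(t)=\langle g,t\rangle$. Fix any $\xi_0\in T$ and define
\begin{equation}\label{walk}
\xi_k=\Pi(\xi_{k-1}+2^{-k}Dg_k),\;\;k\gs1,\qquad m(A)=\sum_{k=1}^\infty 2^{-k}\,\P(\xi_k\in A).
\end{equation}
Then $\ccM(m,\delta_t)\ls 48\,W$ for every $t\in T$.
\end{theo}

The idea is as follows. Take $D=1$, and let $r_k$ be the typical length of the $k$-th step when that step starts at $t$.
If it starts instead within $r_{k-1}$ of $t$, only the mean of a Gaussian vector changes, so it still ends within $r_k$ of $t$ with probability at least
$\frac14\exp(-4^kr_{k-1}^2)$. Multiplying these probabilities leads to a bound on $\ccM(m,\delta_t)$ in terms of $\sum_k2^kr_k^2$, and this sum is controlled by telescoping.
The walk does not depend on $t$, so one measure serves all points.
\smallskip

\noindent
The proof is self-contained. It needs no Sudakov minoration, concentration, partitions, information theory or minimax theorem.
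To our knowledge the construction (\ref{walk}) and its analysis in Section \ref{sect3} are new. The three lemmas are versions of known facts
and are credited where they appear. Sections \ref{sect1} and \ref{sect2} contain the tools, Section \ref{sect3} proves Theorem \ref{theo2}, and
Section \ref{sect4} deduces Theorem \ref{theo1}, together with Talagrand's form of the lower bound for compact $T$.

\section{The nearest point map}\label{sect1}

The following deterministic inequality is a dyadic form of the integral identity found by Pathak and Zhivotovskiy
\cite[Theorem 2.2]{PZ1} for convex sets and by Zadik \cite[Proposition 2.3]{Zad} for finite sets. The proof discretizes Zadik's.
A penalized functional is telescoped in a similar way in \cite{vH}.

\begin{lema}\label{lem1}
Let $T\subset\R^n$ be finite. For all $t\in T$ and $x\in\R^n$,
$$
\sum_{k=1}^\infty 2^k|\Pi(t+2^{-k}x)-t|^2\ls 4\max_{u\in T}\langle x,u-t\rangle .
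$$
\end{lema}
\begin{dwd}
For $k\gs0$ let
$$
f_k=\max_{u\in T}\big(\langle x,u-t\rangle-2^{k-1}|u-t|^2\big).
$$
The choice $u=t$ shows that $f_k\gs0$. The expression in brackets equals $2^{-k-1}|x|^2-2^{k-1}|u-t-2^{-k}x|^2$, so the maximum is attained at
$u_k=\Pi(t+2^{-k}x)$. Using $u_k$ as a candidate in the definition of $f_{k-1}$ gives
$$
f_{k-1}-f_k\gs 2^{k-2}|u_k-t|^2,\;\;k\gs1.
$$
Sum over $k$ and use $f_0\ls\max_{u\in T}\langle x,u-t\rangle$.
\end{dwd}

\section{Gaussian Tools}\label{sect2}

We need two standard facts. For $s,t\in T$ we have
$\E\max(X(s),X(t))=\frac12\E|X(s)-X(t)|=d(s,t)/\sqrt{2\pi}$, and hence
\begin{equation}\label{diam}
D\ls\sqrt{2\pi}\,W\ls\tfrac83W.
\end{equation}
The second fact bounds the cost of a shift. Shifts play a similar role in the usual proof of the dual Sudakov inequality
\cite[Section 3.3]{LT} and, through relative entropy, in \cite{PZ2}.

\begin{lema}\label{lem2}
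For every Borel set $A\subset\R^n$ and every $v\in\R^n$,
$$
\P(g+v\in A)\gs e^{-|v|^2}\,\P(g\in A)^2.
$$
\end{lema}
\begin{dwd}
A change of variables gives $\P(g\in A)=\E\,1_A(g+v)e^{-\langle g,v\rangle-|v|^2/2}$.
Apply the Cauchy--Schwarz inequality and $\E e^{-2\langle g,v\rangle-|v|^2}=e^{|v|^2}$.
\end{dwd}

\section{The majorizing measure}\label{sect3}

We now prove Theorem \ref{theo2}. The case $D=0$ is trivial, so by scaling we may take $D=1$. Fix $t\in T$ and put
$$
r_0=1,\qquad r_k=\big(2\,\E|\Pi(t+2^{-k}g)-t|^2\big)^{1/2},\;\;k\gs1.
$$
Let $B_k=B(t,r_k)$, so that $B_0=T$. Since $\E\langle g,t\rangle=0$, Lemma \ref{lem1} gives
\begin{equation}\label{radii}
\sum_{k=0}^\infty 2^kr_k^2\ls 1+8W.
\end{equation}
In particular $r_k\to0$.
\smallskip

\noindent
Let $k\gs1$. By Markov's inequality the set $A=\{x:\;\Pi(t+2^{-k}x)\in B_k\}$ satisfies $\P(g\in A)\gs\frac12$.
For $s\in B_{k-1}$, Lemma \ref{lem2} with $v=2^k(s-t)$ therefore yields
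$$
\P(\Pi(s+2^{-k}g)\in B_k)\gs\tfrac14\exp(-4^kr_{k-1}^2).
$$
As $g_k$ is independent of $\xi_{k-1}$, it follows that
$$
\P(\xi_k\in B_k)\gs\tfrac14\exp(-4^kr_{k-1}^2)\,\P(\xi_{k-1}\in B_{k-1}).
$$
We iterate this, starting from $\P(\xi_0\in B_0)=1$, and use $m(B_k)\gs2^{-k}\P(\xi_k\in B_k)$ to get
\begin{equation}\label{mass}
m(B_k)\gs\prod_{j=0}^{k-1}\tfrac18\exp(-4^{j+1}r_j^2).
\end{equation}
With the empty product equal to $1$, this also holds for $k=0$.
\smallskip

\noindent
The value of $h$ at the $j$-th factor is $(3+4^{j+1}r_j^2\log_2e)^{1/2}\ls 2+3\cdot2^jr_j$.
Given $\va>0$, let $k\gs0$ be the first index with $r_k\ls\va$. Then $B_k\subset B(t,\va)$, and $r_j>\va$ for all $j<k$.
Hence by (\ref{mass}) and $h(pq)\ls h(p)+h(q)$,
$$
h(m(B(t,\va)))\ls\sum_{j=0}^\infty(2+3\cdot2^jr_j)\,1_{\{\va<r_j\}}.
$$
Integrate over $\va$, and use $2r_j\ls2^{-j}+2^jr_j^2$, then (\ref{radii}) and (\ref{diam}):
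$$
\ccM(m,\delta_t)\ls\sum_{j=0}^\infty(2r_j+3\cdot2^jr_j^2)\ls2+4\sum_{j=0}^\infty2^jr_j^2\ls6+32W\ls48W.
$$
This proves Theorem \ref{theo2}.

\section{The lower bound}\label{sect4}

It remains to pass from $m$ to a given measure $\mu$, and from finite sets to $T$.
It is well known that a majorizing measure controls $\ccM(\mu,\mu)$ (see the introduction of \cite{Bed}).
We check this by a standard averaging argument.

\begin{lema}\label{lem3}
Let $\mu$ and $m$ be Borel probability measures on a separable metric space $(T,d)$, with $m$ finitely supported. For every $\va>0$,
$$
\int_Th(\mu(B(t,2\va)))\,\mu(dt)\ls 1+\int_Th(m(B(t,\va)))\,\mu(dt).
$$
\end{lema}
\begin{dwd}
Let $q(t)=m(B(t,\va))/\mu(B(t,2\va))$. By separability the denominator is positive for $\mu$-almost all $t$.
If $t\in B(u,\va)$ then $B(u,\va)\subset B(t,2\va)$, and so
$$
\int_Tq\,d\mu=\sum_um(\{u\})\int_{B(u,\va)}\frac{\mu(dt)}{\mu(B(t,2\va))}\ls\sum_um(\{u\})=1.
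$$
Since $\log_2q\ls q$, we have $h(\mu(B(t,2\va)))\ls h(m(B(t,\va)))+\sqrt{q(t)}$.
Integrate, and note that $\int\sqrt q\,d\mu\ls1$ by the Cauchy--Schwarz inequality.
\end{dwd}

We can now prove Theorem \ref{theo1}. We may assume that $W<\infty$ and $D>0$.
On a finite set $F\subset T$ the process has the law of $(\langle g,a_s\rangle)_{s\in F}$, where the $a_s$ are the rows of the square root of its covariance matrix,
and $|a_s-a_{s'}|=d(s,s')$. So Theorem \ref{theo2} provides a probability measure $m_F$ on $F$ with
$\ccM(m_F,\delta_s)\ls48W$ for all $s\in F$.
\smallskip

\noindent
Fix $0<\eta<D/2$ and consider finite sets $F$ whose points are more than $\eta$ apart. Some $s\in F$ has
$m_F(B(s,\eta))=m_F(\{s\})\ls1/|F|$, whence $\eta\sqrt{\log_2|F|}\ls48W$.
We can therefore choose such an $F$ of maximal cardinality. Then every $t\in T$ is within $\eta$ of some $s\in F$.
As $\eta$ is arbitrary, $T$ is separable. Moreover $B(s,\va-\eta)\subset B(t,\va)$ for $\va>\eta$, so
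\begin{equation}\label{net}
\int_\eta^\infty h(m_F(B(t,\va)))\,d\va\ls48W\;\;\mbox{for all}\;t\in T.
\end{equation}
Apply Lemma \ref{lem3} with $m=m_F$ and integrate over $\eta<\va<D/2$. By (\ref{net}) and (\ref{diam}),
$$
\int_T\int_{2\eta}^Dh(\mu(B(t,\va)))\,d\va\,\mu(dt)\ls D+96W\ls100W.
$$
Letting $\eta\to0$ proves Theorem \ref{theo1}, by monotone convergence.
\smallskip

\noindent
The same estimate gives Talagrand's form of the lower bound.

\begin{coro}
If $X(t)$, $t\in T$ is a centered Gaussian process and $(T,d)$ is compact, then there is a Borel probability measure $m$ on $T$ such that
$$
\sup_{t\in T}\ccM(m,\delta_t)\ls48\,\E\sup_{t\in T}X(t).
$$
\end{coro}
\begin{dwd}
Assume again that $W<\infty$ and $D>0$. By compactness there is a sequence $\eta_i\to0$ along which the measures $m_{F_i}$ in (\ref{net}) converge weakly to
a probability measure $m$. For every closed ball $B$ we have $m(B)\gs\limsup_im_{F_i}(B)$, and thus $h(m(B))\ls\liminf_ih(m_{F_i}(B))$.
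The claim follows from (\ref{net}) and Fatou's lemma.
\end{dwd}

\end{document}
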